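# How Many Discount Factors Does Gaussian Process Regression Need in a Non-stationary Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Gaussian process (GP) regression follows a drifting function by giving each observation one weight. It therefore forgets every direction of the reproducing kernel Hilbert space (RKHS) at the same speed. We ask how many speeds are needed. A learner sweeps repeatedly through a design, keeps $L$ weighted averages of its observations, and must track the maximizer of a function that moves by $\Delta$ per round, on average, in RKHS norm. For any Hölder continuous kernel and any design, we determine the minimax dynamic regret up to factors polynomial in $L$ and logarithmic in the accuracy. A cascade of $L$ discounted GP regressions attains it. The lower bound allows arbitrary signed weights and arbitrary nonlinear processing. For the Matérn-$\nu$ kernel in dimension $d$, the regret per round is $\Delta^{S_L/(3S_L+1)}$ up to these factors, where $S_L=\sum_{i=1}^L(\nu/d)^i$. Each additional discount factor thus improves the exponent. The number needed to match unrestricted memory is of order $\log\log(1/\Delta)$ if $\nu\ne d$, of order $\log(1/\Delta)/\log\log(1/\Delta)$ if $\nu=d$, and $\log^*(1/\Delta)$ for the squared exponential kernel.

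## 1 Introduction

A learner in a changing environment must decide how long to remember. Restarts, sliding windows and discounts each answer with one number. For linear rewards, Russac et al. (2019) used a least-squares estimate with exponential weights. Deng et al. (2022) carried this approach to an RKHS. They developed GP regression with general weights and analyzed it under a budget $B_T$ on the total variation of the reward function in RKHS norm.

In infinite dimension, this budget is at odds with a single memory length. A change of small RKHS norm can move the coarse shape of a function appreciably, but it barely moves the fine detail. Coarse structure is quick to learn and quick to expire, while fine structure is slow to learn and slow to expire. A single weight cannot express that an observation is stale for the first purpose and still useful for the second.

This suggests using several weighted regressions together. What does a second discount factor buy? What does the $L$-th buy, and when can one stop? We answer these questions in a protocol that isolates forgetting from exploration: measurements follow a fixed design, and regret is charged to a separately chosen action. Monitoring wireless channels or a panel of prices has this form. Write $\Delta=B_T/T$.

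**Contributions.** First, we characterize the best regret achievable from $L$ weighted averages, for a general kernel and design (Theorem 2). It is given by an optimization over $L$ memory lengths that involves only the weighted posterior standard deviation. The upper bound uses a cascade in which each regression supplies the prior mean of the next, faster one. The lower bound covers every choice of $L$ weight sequences and every way of combining them.

Second, we solve this optimization for the standard kernels (Theorems 3 and 4, Corollary 5). For Matérn kernels the exponents increase strictly with $L$. When $\nu=d$, for example, they are $\frac14,\frac27,\frac3{10},\dots$, with limit $\frac13$. For the squared exponential (SE) kernel, the price of having only $L$ discount factors is essentially the $L$-fold iterated logarithm of $1/\Delta$, raised to the power $d/3$.

Third, we show that the weakness of a single regression is not caused by our choice of design. For Matérn kernels with $\nu+d/2$ an integer, a cascade of two regressions estimates the current function polynomially better than one weighted GP regression with any deterministic query sequence, nonnegative weights and regularizer (Theorem 6).

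**Related Work.** Under bandit feedback, Zhou and Shroff (2021) and Deng et al. (2022) give regret bounds of order $\gamma_T^{7/8}B_T^{1/4}T^{3/4}$, where $\gamma_T$ is an information gain. Hong et al. (2023) and Iwazaki and Takeno (2025) improve on these. The latter obtain regret $\tilde O(\Delta^{\nu/(3\nu+d)})$ per round for Matérn kernels, which is optimal when variation is measured in the sup norm. This is our rate for $L=1$. No argument that uses only sup-norm variation can improve it, even in our protocol (Remark 1), whereas every $L\ge2$ does. For the RKHS budget, Cai and Scarlett (2025) prove bandit lower bounds whose exponents equal the limits of ours as $L\to\infty$. Their open question concerns bandit feedback, which we do not treat.

Brock and Nagler (2026a,b) analyze risk minimization under drift with one general weight vector. Rokhlin and Karapetyants (2026) study discounted online regression in an RKHS. Several forgetting factors are often run together to hedge against an unknown drift rate (Wang et al., 2026), or to follow physical parameters that change at different speeds (Vahidi et al., 2005). In our problem the budget is known and is a single number, and the need for several factors comes from the kernel. Bayesian filters such as that of Bogunovic et al. (2016) have direction-dependent memory implicitly. We know of no earlier lower bound in terms of the number of weight sequences.

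Several of our tools are borrowed. Fitting residuals around an earlier estimate is standard in multi-fidelity modeling (Kennedy and O'Hagan, 2000) and offset transfer learning (Du et al., 2017). Randomizing the query order to turn drift into noise is due to Iwazaki and Takeno (2025). Avner et al. (2012) study the separation of measurement from action. Our lower bounds use moduli of continuity as in Donoho (1994), and bump functions as in Scarlett et al. (2017). The doubly exponential spacing of our memory lengths resembles the grids of batched bandits (Perchet et al., 2016).

## 2 Problem Statement and Preliminaries

**Regularity Assumptions.** Let $D\subset\mathbb R^d$ be compact, and let $k$ be a kernel on $D$ with RKHS $H$ and $k(x,x)\le1$. We assume that $\varphi(x)=k(x,\cdot)$ is a nonconstant Hölder continuous map from $D$ to $H$. Write $\operatorname{osc}g=\max_Dg-\min_Dg$.

**Time-varying Budget.** An environment is a sequence $f_1,\dots,f_T$, fixed in advance, with
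$$\|f_t\|_H\le1,\qquad \sum_{t<T}\|f_{t+1}-f_t\|_H\le B_T .$$
The budget $B_T\in[1,T]$ is known, and $\Delta=B_T/T$.

**Protocol.** A design is a list $Z=(z_1,\dots,z_N)$ of points of $D$, with $N\le1/\Delta$. Rounds are grouped into consecutive sweeps of length $N$. Each sweep visits the list in an independent, uniformly random order. Round $t$ yields one observation $y_t=f_t(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Let $Y_j\in\mathbb R^N$ collect the observations of sweep $j$, indexed by the list. In each round the learner also chooses an action $\hat x_t\in D$. Its dynamic regret is
$$R_T=\sum_{t=1}^T\Big(\max_Df_t-f_t(\hat x_t)\Big).$$

**Rules with $L$ Averages.** An *$L$-average rule* chooses $\hat x_t$, for $t$ in sweep $j$, as an arbitrary and possibly randomized function of the $L$ vectors
$$\sum_{i<j}w^{(\ell)}_{t,i}\,Y_i,\qquad \ell=1,\dots,L. \tag{1}$$
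The weights are deterministic real numbers. Both the weights and the function may depend on $t$. This class contains every combination of $L$ GP regressions that discount, window or restart by sweeps, whatever their kernels and regularizers.

Let $\mathcal R_L(Z)$ be the minimax value of $\mathbb E R_T/T$ over these rules. Let $\mathcal R_\infty(Z)$ be the value when all of $Y_1,\dots,Y_{j-1}$ may be used. Write $\mathcal R_L$ and $\mathcal R_\infty$ for the infima over $Z$.

Some repetition in the design is needed for the question to have content. If no point is repeated and $k$ is strictly positive definite, the single function $\sum_s y_s\varphi(x_s)$ determines every observation.

**Weighted Posterior Deviation.** Put $\Phi g=(g(z_i))_{i\le N}$, $A=\Phi^*\Phi/N$ and $\|g\|_Z^2=\langle g,Ag\rangle$. For $n\ge0$ and $b>0$, define
$$\mathcal B(n,b)=\{g\in H:\ b^{-2}\|g\|_H^2+n\|g\|_Z^2\le1\},$$
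$$\sigma(\psi;n,b)=\max_{g\in\mathcal B(n,b)}\langle\psi,g\rangle=\langle\psi,(b^{-2}I+nA)^{-1}\psi\rangle^{1/2},$$
$$\omega(n,b)=\max_{x,x'}\sigma(\varphi(x)-\varphi(x');n,b)=\max_{g\in\mathcal B(n,b)}\operatorname{osc}g .$$
Thus $\omega(n,b)$ is the largest posterior standard deviation of a reward gap, under the prior $GP(0,b^2k)$, after total weight $n$ is spread evenly over $Z$. It is nonincreasing in $n$. In $b$ it is nondecreasing and continuous, and it tends to $0$ as $b\to0$.

## 3 Cascaded Weighted Gaussian Process Regression

A *ladder* is a sequence of memory lengths
$$n_0=0,\qquad N\le n_1\le\dots\le n_L\le n_{L+1}=1/\Delta .$$
It determines discount factors $\eta_\ell=1-N/n_\ell$ for $1\le\ell\le L$, and prior scales $b_\ell=\Delta n_{\ell+1}$ for $0\le\ell\le L$. The number $b_\ell$ is the typical distance that $f_t$ travels during the memory of level $\ell+1$. This is all that level $\ell$ has to correct.

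Set $Y_i=0$ for $i\le0$. At the start of sweep $j$, put $\mu_{L+1}=0$ and compute, for $\ell=L,\dots,1$,
$$\mu_\ell=\arg\min_{g\in H}\ \sum_{i<j}\eta_\ell^{\,j-1-i}\,|Y_i-\Phi g|^2+b_\ell^{-2}\|g-\mu_{\ell+1}\|_H^2 . \tag{2}$$
Each step is the weighted regression of Deng et al. with prior mean $\mu_{\ell+1}$. With kernel matrix $K_Z$ and kernel vector $k_Z(x)$, the procedure reads as follows.

> **Algorithm 1: Cascaded weighted GP regression**
>
> Initialize $\bar Y_1=\dots=\bar Y_L=0$. For each sweep $j=1,2,\dots$:
> 1. Set $\mu_{L+1}=0$. For $\ell=L,\dots,1$, set
> $$\mu_\ell(x)=\mu_{\ell+1}(x)+k_Z(x)^\top\Big(K_Z+\tfrac{N}{n_\ell b_\ell^2}I\Big)^{-1}(\bar Y_\ell-\Phi\mu_{\ell+1}).$$
> 2. Play $\hat x_t\in\arg\max_D\mu_1$ throughout the sweep, and observe $Y_j$.
> 3. Update $\bar Y_\ell\leftarrow\eta_\ell\bar Y_\ell+(1-\eta_\ell)Y_j$ for each $\ell$.

The analysis has three parts. **(I)** We bound the error of $\mu_1$ by one posterior deviation per level. **(II)** We convert this into regret and show that no $L$-average rule does substantially better. **(III)** We optimize the ladder for specific kernels.

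## 4 Confidence Bounds

Let $F_j$ be the mean of $f_t$ over sweep $j$, with $f_t=f_T$ for $t>T$ and $F_j=0$ for $j\le0$. The surrogate targets at sweep $j$ are
$$\bar F_{\ell,j}=(1-\eta_\ell)\sum_{a\ge1}\eta_\ell^{a-1}F_{j-a}\quad(\ell\le L),\qquad \bar F_{L+1,j}=0 .$$

**Theorem 1.** *At the start of sweep $j$ we have $\mu_1=\bar F_{1,j}+U_j+\sum_{\ell=1}^LW_{\ell,j}$, where $U_j$ is deterministic and, for every $\psi\in H$,*
$$|\langle\psi,U_j\rangle|\le\sum_{\ell=1}^L\sigma(\psi;n_\ell,b_\ell)\,\frac{\|\bar F_{\ell+1,j}-\bar F_{\ell,j}\|_H}{b_\ell}.$$
*Moreover, $\langle\psi,W_{\ell,j}\rangle$ is $\sqrt5\,\sigma(\psi;n_\ell,b_\ell)$-sub-Gaussian, and $\mathbb E\|W_{\ell,j}\|_H^2\le5n_\ell b_\ell^4$.*

So the cascade estimates the target of its fastest level, although it uses data as old as its slowest level. The proof is in Appendix A.

## 5 Dynamic Regret

Define the value of the best ladder by
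$$\mathcal E_L(Z)=\inf_{\text{ladders}}\ \max_{0\le\ell\le L}\ \omega(n_\ell,\Delta n_{\ell+1}). \tag{3}$$

**Theorem 2.** *There are an absolute constant $c>0$ and a constant $C=C(k,D)$ such that, for every design $Z$ and every $L\ge1$,*
$$cL^{-5}\,\mathcal E_L(Z)\ \le\ \mathcal R_L(Z)\ \le\ CL\,\mathcal E_L(Z)\sqrt{\log\big(e+1/\mathcal E_L(Z)\big)} .$$
*Algorithm 1 attains the upper bound.*

**Proof Sketch for Theorem 2.** For the upper bound, each ratio in Theorem 1 averages to at most $4$ over time. For the lower bound, we find $L+1$ time scales at which all the terms in (3) are large. Only $L$ averages are kept, so some combination of $L+1$ step functions, one at each scale, is invisible to all of them. We split this combination at a suitable scale. Its slow part fits the budget and changes the current reward. On the averages it has the same effect, up to sign, as the fast part, which is too brief to detect. A random environment makes this happen in a fraction of all rounds that depends only on $L$. Appendix B has the full proof.

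## 6 Rates for Matérn and Squared Exponential Kernels

Now let $D=[0,1]^d$. In this section $\Delta$ is sufficiently small. The threshold on $\Delta$ and all constants may depend on the kernel and on $d$, but not on $L$ or $T$.

**Matérn Kernels.** Put $q=\nu/d$, $S_L=q+q^2+\dots+q^L$, and
$$\alpha_L=\frac{S_L}{3S_L+1}.$$
This sequence increases strictly from $\alpha_1=\frac{\nu}{3\nu+d}$ to $\alpha_\infty=\min\{\frac13,\frac{\nu}{2\nu+d}\}$.

**Theorem 3.** *For the Matérn kernel with any $\nu>0$, and every $L\ge1$,*
$$cL^{-5}\Delta^{\alpha_L}\le\mathcal R_L\le CL\,\Delta^{\alpha_L}\sqrt{\log(1/\Delta)},\qquad \mathcal R_\infty\ge c\,\Delta^{\alpha_\infty}.$$

**Remark 1.** If the budget constrains only $\sum_t\|f_{t+1}-f_t\|_\infty$, then even rules with unrestricted memory suffer regret $c\Delta^{\alpha_1}$ per round (Appendix C.1). A single weight sequence therefore gains nothing in the exponent from the RKHS budget.

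**SE Kernel.** Let $\Lambda_0=1/\Delta$ and $\Lambda_{i+1}=\max\{1,\log\Lambda_i\}$. Let $\log^*(1/\Delta)$ be the first $i$ with $\Lambda_i=1$.

**Theorem 4.** *Fix $\kappa>0$, on which the constants may also depend. For the SE kernel and $1\le L\le\log^*(1/\Delta)$,*
$$cL^{-5}\Delta^{1/3}\Lambda_L^{d/3-\kappa}\le\mathcal R_L\le C\Delta^{1/3}\Lambda_L^{d/3+\kappa},\qquad\mathcal R_\infty\ge c\,\Delta^{1/3}.$$

**The Number of Discount Factors.** Let $L^\star(K)$ be the least $L$ with $\mathcal R_L\le K\mathcal R_\infty$.

**Corollary 5.** *As $\Delta\to0$:*

1. *For Matérn kernels with $\nu\ne d$, and $K=\log^2(1/\Delta)$,*
$$L^\star(K)=(1+o(1))\,\frac{\log\log(1/\Delta)}{|\log(\nu/d)|}.$$
2. *For $\nu=d$ and the same $K$, $L^\star(K)=\Theta\big(\log(1/\Delta)/\log\log(1/\Delta)\big)$.*
3. *For the SE kernel and any sufficiently large constant $K$, $L^\star(K)=(1+o(1))\log^*(1/\Delta)$.*

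**General Weights and Designs.** One might hope to imitate a cascade with one regression, for instance by sampling a coarse grid often and a fine grid rarely, with different weights on each. The next result rules this out. For an estimate $\hat f$ of $f_t$, let
$$\operatorname{err}_t(\hat f)=\sup\ \sup_{x\in D}\big(\mathbb E(\hat f(x)-f_t(x))^2\big)^{1/2},$$
where the first supremum is over sequences with $\|f_i\|_H\le1$ and $\|f_{i+1}-f_i\|_H\le\Delta$.

**Theorem 6.** *Let $k$ be a Matérn kernel with $\nu+d/2\in\mathbb N$. For every $t$, all deterministic $x_1,\dots,x_t\in D$ and $w_1,\dots,w_t\ge0$, and every $\lambda>0$, the weighted posterior mean*
$$\tilde\mu=\arg\min_{g\in H}\sum_{i\le t}w_i(y_i-g(x_i))^2+\lambda\|g\|_H^2$$
*has $\operatorname{err}_t(\tilde\mu)\ge c\Delta^{\alpha_1}$. In contrast, Algorithm 1 can be tuned so that $\operatorname{err}_t(\mu_1)\le CL\Delta^{\alpha_L}$ for all $t\ge2\Delta^{-1}\log(1/\Delta)$.*

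**Proof Sketch for Theorem 6.** Some small cube contains few recent queries. Stale data there must carry little weight, or a drifting constant would bias the fit. Recent data there must also carry little weight, or the fit would be too noisy. The regression then misses a stationary bump inside the cube. Appendix D has the full proof.

## 7 Conclusion

Under an RKHS variation budget, the number of discount factors governs the rate of tracking. One is polynomially suboptimal for Matérn kernels, each further one helps, and a slowly growing number suffices. Our regret results assume a known budget and measurements that are separate from actions. We have not shown that the same hierarchy holds under bandit feedback, where past actions can themselves serve as memory. It also remains to close the gap in Theorem 2, and to remove the integrality assumption in Theorem 6.

# Appendix

## A Proof of Confidence Bounds

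**Lemma 7.** *The vectors $\zeta_j=Y_j-\Phi F_j$ are independent, and $\mathbb E e^{\langle a,\zeta_j\rangle}\le e^{5|a|^2/2}$ for all $a\in\mathbb R^N$.*

*Proof.* Independence is clear. Label the points so that $|a_1|\ge\dots\ge|a_N|$, and let $\pi(i)$ be the round of sweep $j$ in which $z_i$ is queried. The sum $X=\sum_ia_if_{\pi(i)}(z_i)$ has mean $\langle a,\Phi F_j\rangle$.

Reveal $\pi(1),\pi(2),\dots$ in turn. Two possible values of $\pi(i)$ can be coupled by a transposition, which changes term $i$ and one later term. Since $|f_t|\le1$, the $i$-th Doob martingale increment lies in an interval of length $4|a_i|$. Hoeffding's lemma gives $\mathbb Ee^{X-\mathbb EX}\le e^{2|a|^2}$. Conditionally on $\pi$, the observation noise contributes the factor $e^{|a|^2/2}$. ∎

*Proof of Theorem 1.* Drop the index $j$. Write $\bar Y_\ell=\Phi\bar F_\ell+\bar\zeta_\ell$. By Lemma 7, $\bar\zeta_\ell$ is sub-Gaussian with variance proxy
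$$5(1-\eta_\ell)^2\sum_{a\ge0}\eta_\ell^{2a}\le5N/n_\ell .$$
Put $Q_\ell=(I+n_\ell b_\ell^2A)^{-1}$. The normal equation of (2) gives
$$\mu_\ell-\bar F_\ell=Q_\ell\Big[(\mu_{\ell+1}-\bar F_{\ell+1})+(\bar F_{\ell+1}-\bar F_\ell)+\tfrac{n_\ell b_\ell^2}{N}\Phi^*\bar\zeta_\ell\Big].$$
Let $P_\ell=Q_1\cdots Q_\ell$. Unrolling the recursion yields the decomposition, with
$$U=\sum_{\ell=1}^LP_\ell(\bar F_{\ell+1}-\bar F_\ell),\qquad W_\ell=\tfrac{n_\ell b_\ell^2}{N}P_\ell\Phi^*\bar\zeta_\ell .$$
All the $Q_i$ are functions of $A$ with spectrum in $(0,1]$. Hence
$$P_\ell^2\preceq Q_\ell,\qquad n_\ell b_\ell^2P_\ell AP_\ell\preceq Q_\ell .$$
Also $b_\ell^2\langle\psi,Q_\ell\psi\rangle=\sigma^2(\psi;n_\ell,b_\ell)$. The first operator inequality and Cauchy–Schwarz give the bound on $U$. By the second, $\langle\psi,W_\ell\rangle$ has variance proxy
$$5n_\ell b_\ell^4\langle\psi,P_\ell AP_\ell\psi\rangle\le5\sigma^2(\psi;n_\ell,b_\ell).$$
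Summing the left side over an orthonormal basis and using $\operatorname{tr}A\le1$ bounds $\mathbb E\|W_\ell\|_H^2$. ∎

## B Proof of Regret Bounds

### B.1 The upper bound in Theorem 2

**Lemma 8.** *For any ladder, with $\omega_\ell=\omega(n_\ell,b_\ell)$, Algorithm 1 satisfies*
$$\frac{\mathbb ER_T}{T}\le3\omega_0+\sum_{\ell=1}^L\Big(4\omega_\ell+\max_j\mathbb E\operatorname{osc}W_{\ell,j}\Big).$$

*Proof.* Let $j(t)$ be the sweep containing round $t$. For $j\ge1$, the difference $F_{j+1}-F_j$ is the mean of $f_{t+N}-f_t$ over sweep $j$. Including the initial jump from $F_0=0$, we get
$$\sum_j\|F_{j+1}-F_j\|_H\le B_T+1\le2B_T .$$
The mean lag in $\bar F_{\ell,j}$ is $n_\ell/N$ sweeps, and each sweep has $N$ rounds. Therefore
$$\sum_{t\le T}\|\bar F_{\ell,j(t)}-F_{j(t)}\|_H\le2B_Tn_\ell . \tag{4}$$
This also holds for $\ell=L+1$, because $B_Tn_{L+1}=T$. It follows that
$$\sum_{t\le T}\|\bar F_{\ell+1,j(t)}-\bar F_{\ell,j(t)}\|_H\le4B_Tn_{\ell+1}=4Tb_\ell .$$
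Theorem 1 now gives $\sum_t\operatorname{osc}U_{j(t)}\le4T\sum_{\ell\ge1}\omega_\ell$.

Next, $\sum_t\|F_{j(t)}-f_t\|_H\le NB_T\le n_1B_T$. Combine this with (4) and $\operatorname{osc}g\le\omega(0,1)\|g\|_H$ to obtain
$$\sum_t\operatorname{osc}(\bar F_{1,j(t)}-f_t)\le3n_1B_T\,\omega(0,1)=3T\omega_0 .$$
Since $\hat x_t$ maximizes $\mu_1$, the regret in round $t$ is at most $\operatorname{osc}(\mu_1-f_t)$. Adding the pieces proves the lemma. ∎

Now take a ladder with all $\omega_\ell\le\varepsilon$. The process $W_{\ell,j}$ has sub-Gaussian increments for the pseudometric $\sqrt5\,\sigma(\varphi(x)-\varphi(x');n_\ell,b_\ell)$. This pseudometric has diameter at most $\sqrt5\varepsilon$. It is bounded by $\sqrt5\|\varphi(x)-\varphi(x')\|_H$, because $b_\ell\le1$. By Hölder continuity, its metric entropy at radius $u$ is at most $C\log(e+1/u)$. Dudley's inequality gives
$$\mathbb E\operatorname{osc}W_{\ell,j}\le C\int_0^{\sqrt5\varepsilon}\sqrt{\log(e+1/u)}\,du\le C\varepsilon\sqrt{\log(e+1/\varepsilon)} .$$
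Lemma 8 with $\varepsilon=2\mathcal E_L(Z)$ proves the upper bound.

### B.2 Preliminary results

We use the following two-point bound. Gaussians with identity covariance and means at distance at most $1$ have total variation distance at most $1/2$. Suppose the learner sees a draw from one of two such laws, and the regrets of every action under the two hypotheses sum to at least $r$. Then its two expected regrets sum to at least $r/2$.

**Lemma 9.** *Let $g\in H$ and $n>0$. Suppose that $n\le N$ or $n\|g\|_Z^2\le1$. There is a random sequence $f_t\in\{\pm g/2\}$, with at most $T/n$ sign changes, on which every rule based on completed sweeps has $\mathbb ER_T\ge T\operatorname{osc}(g)/8$.*

*Proof.* Draw independent fair signs on blocks of $m=\lceil n/N\rceil$ sweeps. Fix a round and condition on the signs of the other blocks. Flipping the current sign moves the mean of the available data by at most $\sqrt{(m-1)N}\|g\|_Z\le1$. The two regrets of any action sum to $\operatorname{osc}(g)/2$. Apply the two-point bound and average over the sign. ∎

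**Lemma 10.** *(a) If $n'_0=0$, $n_1',\dots,n'_{L+1}>0$ and $n'_{L+1}\le1/\Delta$, then*
$$\mathcal E_L(Z)\ge\min_{0\le\ell\le L}\omega(n'_\ell,\Delta n'_{\ell+1}).$$

*(b) Let $0<\varepsilon<\mathcal E_L(Z)$. Either $\omega(0,\Delta N)>\varepsilon$, or there are $n_0=0$ and $N\le n_1\le\dots\le n_{L+1}\le1/\Delta$ with $\omega(n_\ell,\Delta n_{\ell+1})=\varepsilon$ for all $0\le\ell\le L$.*

*Proof.* (a) Given a ladder, take the least $\ell$ with $n_{\ell+1}\ge n'_{\ell+1}$. Then $n_\ell\le n'_\ell$, and monotonicity of $\omega$ applies.

(b) Put $\Gamma(n)=\max\{n'\le1/\Delta:\omega(n,\Delta n')\le\varepsilon\}$, and set $n_0=0$, $n_{\ell+1}=\Gamma(n_\ell)$. Since $\Gamma$ is nondecreasing, so is this sequence. If $n_1<N$, the first alternative holds. Otherwise $n_{L+1}<1/\Delta$, because equality would give a ladder of value at most $\varepsilon$. Continuity then forces $\omega(n_\ell,\Delta n_{\ell+1})=\varepsilon$ at every step. ∎

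### B.3 The lower bound in Theorem 2

Fix an $L$-average rule and $0<\varepsilon<\mathcal E_L(Z)$. If $\omega(0,\Delta N)>\varepsilon$, apply Lemma 9 with $n=N$ and a function satisfying $\|g\|_H\le\Delta N$ and $\operatorname{osc}g>\varepsilon$. The resulting environments obey the budget, and the regret per round is at least $\varepsilon/8$.

Otherwise take $n_1,\dots,n_{L+1}$ from Lemma 10(b). For each $p\in\{1,\dots,L+1\}$, choose $g_p$ with
$$\|g_p\|_H\le\Delta n_p,\qquad n_{p-1}\|g_p\|_Z^2\le1,\qquad\operatorname{osc}g_p=\varepsilon. \tag{5}$$

*Step 1: the priors.* For each $\ell\le L+1$, divide the sweeps into consecutive level-$\ell$ blocks of $\lceil n_\ell/N\rceil$ sweeps. The prior $\mathbb P_p$ assigns an independent coefficient to every block of level $\ell\ge p$. The coefficient is uniform on $[-1,1]$ if $\ell=p$, and uniform on $[-\frac1{2L},\frac1{2L}]$ if $\ell>p$. Let $\theta_\ell(t)$ be the coefficient of the level-$\ell$ block containing round $t$, and put
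$$f_t=\tfrac13\sum_{\ell\ge p}\theta_\ell(t)\,g_p .$$
Then $\|f_t\|_H\le1$. Each level changes at most $T/n_p$ times, so the total variation is at most
$$\frac T{n_p}\cdot\frac{2+L\cdot(1/L)}{3}\cdot\Delta n_p=B_T .$$
Every draw is therefore an admissible environment.

*Step 2: a nearly invisible perturbation.* Fix a round $t$ in sweep $j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{j-1}$ onto the span of the $L$ weight vectors used in round $t$. The statistics (1) are functions of $\Pi\mathbf Y$, where $\mathbf Y$ has rows $Y_1,\dots,Y_{j-1}$.

Let $\chi_\ell\in\{0,1\}^{j-1}$ indicate the completed sweeps of the current level-$\ell$ block. Note that $N|\chi_\ell|^2\le n_\ell$. Since $\Pi$ has rank at most $L$, there is a nonzero $v\in\mathbb R^{L+1}$ with $\Pi\sum_\ell v_\ell\chi_\ell=0$.

Let $p=p(t)$ maximize $|\sum_{\ell\ge p}v_\ell|$, and rescale $v$ so that $\sum_{\ell\ge p}v_\ell=1$. Each $v_\ell$ is a difference of two tail sums, so $|v_\ell|\le2$. Consequently
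$$\Big|\Pi\sum_{\ell\ge p}v_\ell\chi_\ell\Big|=\Big|\Pi\sum_{\ell<p}v_\ell\chi_\ell\Big|\le2L\sqrt{n_{p-1}/N}. \tag{6}$$

*Step 3: regret in round $t$ under $\mathbb P_{p(t)}$.* Condition on all coefficients except the current ones, $\theta=(\theta_\ell(t))_{\ell\ge p}$. Put $\delta=1/(16L^2)$ and $\theta'=\theta+\delta(v_\ell)_{\ell\ge p}$. Let $\Theta$ be the set on which
$$|\theta_\ell|\le\tfrac1{2L}-2\delta\ \ \text{for all }\ell>p,\qquad -\tfrac{2\delta}3\le\sum_{\ell\ge p}\theta_\ell\le-\tfrac\delta3 .$$
The first conditions hold together with probability at least $1-4\delta L^2=3/4$. Given the coordinates $\ell>p$, the last condition holds with probability $\delta/6$. So $\Theta$ has probability at least $\delta/8$.

On $\Theta$ we have $|\theta_p|\le\frac12+\delta$, so $\theta'$ also lies in the support of the uniform prior. The coordinates of $\theta'$ sum to at least $\delta/3$. In particular, $\Theta$ and its translate are disjoint.

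For $\theta\in\Theta$, the regret of an action $x$ is at least $\frac\delta9(g_p(x)-\min g_p)$ under $\theta$. It is at least $\frac\delta9(\max g_p-g_p(x))$ under $\theta'$. The two regrets sum to at least $\delta\varepsilon/9$.

The environment is constant within each sweep. Hence $\Pi\mathbf Y$ is Gaussian, with identity covariance on its range. By (5) and (6), its means under $\theta$ and $\theta'$ are at distance at most
$$\tfrac\delta3\cdot2L\sqrt{n_{p-1}/N}\cdot\sqrt N\,\|g_p\|_Z\le1 .$$
The two expected regrets therefore sum to at least $\delta\varepsilon/18$. Integrating over $\Theta$ shows that the expected regret in round $t$ under $\mathbb P_{p(t)}$ is at least $\delta^2\varepsilon/144$.

*Step 4: summing over rounds.* The index $p(t)$ is deterministic, and some value $p$ is taken in at least $T/(L+1)$ rounds. Regret is nonnegative in the other rounds. Under that prior,
$$\mathbb ER_T\ge\frac{T\delta^2\varepsilon}{144(L+1)}\ge cL^{-5}T\varepsilon .$$
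Letting $\varepsilon\uparrow\mathcal E_L(Z)$ completes the proof. ∎

## C Proofs for Specific Kernels

For any kernel, take a nonconstant $g_0$ with $\|g_0\|_H=1$. Lemma 9 with $g=\Delta^{1/3}g_0$ and $n=\Delta^{-2/3}$ gives
$$\mathcal R_\infty\ge c\Delta^{1/3}. \tag{7}$$

### C.1 Proof of Theorem 3

The Matérn RKHS is the Sobolev space $H^{\nu+d/2}(D)$, with an equivalent norm. We use the sampling inequality of Arcangéli et al. (2007) in the following form. There are $h_0,C>0$ such that, if every point of $D$ is within distance $h\le h_0$ of a finite set $X\subset D$, then
$$\|g\|_\infty\le C\Big(\max_X|g|+h^\nu\|g\|_H\Big)\quad\text{for all }g\in H .$$

**Lemma 11.** *(a) Let $Z$ be the centers of the regular $M^d$ grid of cubes, and let $1/M\le h\le1$. Then $\|g\|_\infty\le C(h^{-d/2}\|g\|_Z+h^\nu\|g\|_H)$ for all $g\in H$.*

*(b) For any $Z$ and $0<h\le1$, there is $g$ with $\operatorname{osc}g=\|g\|_\infty=1$, $\|g\|_Z^2\le h^d$ and $\|g\|_H\le Ch^{-\nu}$.*

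*Proof.* (a) For $h$ above any fixed constant, use $\|g\|_\infty\le\|g\|_H$. For small $h$, partition $D$ into cubes of side between $2h$ and $4h$. Each contains at least a fraction $h^d$ of $Z$. So each contains a point where $|g|\le h^{-d/2}\|g\|_Z$. Apply the sampling inequality to these points.

(b) Partition $D$ into $\lceil1/h\rceil^d$ equal cubes. The interior of one of them contains at most a fraction $h^d$ of $Z$. Rescale a fixed smooth nonnegative bump of height $1$ into that cube. The norm bound follows from Sobolev scaling. ∎

Put $\varepsilon=\Delta^{\alpha_L}$, so that $\Delta=\varepsilon^{3+1/S_L}$. With $S_0=0$, define for $0\le\ell\le L$
$$h_\ell=\varepsilon^{S_\ell/(\nu S_L)},\qquad n_{\ell+1}=\varepsilon h_\ell^{-\nu}/\Delta .$$
These $n_\ell$ increase to $n_{L+1}=1/\Delta$. Using $S_\ell=q(1+S_{\ell-1})$, we find
$$b_\ell=\varepsilon h_\ell^{-\nu}\quad(0\le\ell\le L),\qquad n_\ell=\varepsilon^{-2}h_\ell^{-d}\quad(1\le\ell\le L). \tag{8}$$

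*Lower bound.* Let $Z$ be any design. By (8), the function of Lemma 11(b) with $h=h_\ell$, multiplied by $c\varepsilon$, lies in $\mathcal B(n_\ell,b_\ell)$. Lemma 10(a) gives $\mathcal E_L(Z)\ge c\varepsilon$. Apply Theorem 2.

*Upper bound.* Take the grid with $M=\lceil\varepsilon^{-1/\nu}\rceil$. The inequality $S_L\le q(1+S_L)$ gives $1/q\le1+1/S_L$. Since $\varepsilon\le\Delta^{\alpha_1}$ is small,
$$N\le2^d\varepsilon^{-1/q}\le\varepsilon^{-1-1/q}\le\varepsilon^{-2-1/S_L}=n_1 .$$
So the $n_\ell$ form a ladder. By Lemma 11(a) and (8),
$$\sup_x\sigma(\varphi(x);n_\ell,b_\ell)\le C\varepsilon\qquad(1\le\ell\le L). \tag{9}$$
Also $\omega(0,b_0)\le2\varepsilon$. Thus $\mathcal E_L(Z)\le C\varepsilon$, and Theorem 2 applies.

*Unrestricted memory.* For any $\varepsilon\le1$, Lemma 11(b) with $h=\varepsilon^{1/\nu}$ provides $g$ with
$$\|g\|_H\le1,\qquad\|g\|_Z^2\le\varepsilon^{2+d/\nu},\qquad\operatorname{osc}g=\|g\|_\infty=c\varepsilon\le\varepsilon .$$
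Apply Lemma 9 with $n=\varepsilon^{-2-d/\nu}$. For $\varepsilon=\Delta^{\nu/(2\nu+d)}$, the RKHS variation is at most $T/n=B_T$. Together with (7), this gives $\mathcal R_\infty\ge c\Delta^{\alpha_\infty}$. For $\varepsilon=\Delta^{\alpha_1}$, the sup-norm variation is at most $T\varepsilon/n=B_T$, which proves Remark 1. ∎

### C.2 Proof of Theorem 4

Let $k(x,x')=\exp(-|x-x'|^2/2l^2)$. The bound on $\mathcal R_\infty$ is (7).

*Upper bound.* Differentiating the kernel shows that every $m$-th directional derivative of $g\in H$ is bounded by $l^{-m}\sqrt{2^mm!}\,\|g\|_H$. So the Taylor polynomial of degree less than $m$ approximates $g$ on $D$ within
$$(\sqrt{2d}/l)^m(m!)^{-1/2}\|g\|_H\le Ce^{-m}\|g\|_H .$$

Fix an integer $p\ge d/(3\kappa)$, and put $M=p\lceil\log(e+1/\Delta)\rceil$. Let $Z$ be the tensor grid with $M$ Chebyshev nodes in each coordinate. The Chebyshev polynomials $1,\sqrt2T_1,\dots,\sqrt2T_{M-1}$, transported to $[0,1]$, are orthonormal for the uniform measure on these nodes. Hence a polynomial $P$ of degree less than $m'\le M$ in each variable satisfies $\|P\|_\infty^2\le(2m')^d\|P\|_Z^2$.

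Apply this to the $r$-th power of the Taylor polynomial, where $r\in\{1,p\}$ and $pm\le M$. We obtain
$$\|g\|_\infty\le Cm^{d/2r}\Big[\Big(\tfrac1N\sum_i|g(z_i)|^{2r}\Big)^{1/2r}+e^{-m}\|g\|_H\Big]. \tag{10}$$

For any ladder, put $m_\ell=\lceil\log(e+n_\ell b_\ell^2)\rceil$, which is at most $M/p$. With $r=1$, (10) gives
$$\sup_x\sigma(\varphi(x);n_\ell,b_\ell)\le Cm_\ell^{d/2}n_\ell^{-1/2}.$$
Now apply (10) to $W_{\ell,j}$ with $r=p$. Theorem 1 bounds the moments of its values, and gives $e^{-m_\ell}\mathbb E\|W_{\ell,j}\|_H\le\sqrt{5/n_\ell}$. With $\beta=\frac d2(1+\frac1p)$, we conclude that
$$\omega_\ell+\mathbb E\operatorname{osc}W_{\ell,j}\le Cm_\ell^{\beta}n_\ell^{-1/2}.$$

Choose $n_\ell=\Delta^{-2/3}u_\ell$, where
$$u_1=\Lambda_L^{2\beta/3},\qquad u_\ell=\Lambda_{L+1-\ell}^{2\beta+2}\quad(2\le\ell\le L),\qquad u_{L+1}=\Lambda_0^{1/3}.$$
For small $\Delta$ this is a ladder. Since $n_\ell b_\ell^2=u_\ell u_{\ell+1}^2\le u_{\ell+1}^3$, we have $m_\ell\le C\Lambda_{L+1-\ell}$. Lemma 8 yields
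$$\mathcal R_L\le C\Delta^{1/3}\Big(\Lambda_L^{2\beta/3}+\sum_{i=1}^{L-1}\Lambda_i^{-1}\Big).$$
For $1\le i<\log^*(1/\Delta)$ we have $\Lambda_{i-1}=e^{\Lambda_i}\ge2\Lambda_i$, so the sum is at most $2$. Finally, $2\beta/3\le d/3+\kappa$.

*Lower bound.* Let $Z$ be any design. Consider the $m^d$-dimensional space of functions
$$g(x)=e^{-|x|^2/2l^2}P(x),\qquad P(x)=\sum_{a\in\{1,\dots,m\}^d}P_ax^a .$$
The power series of $k$ gives $\|g\|_H^2\le\sum_aP_a^2\,l^{2|a|}a!$. Repeated use of Markov's polynomial inequality gives $|P_a|\le(2m^2)^{|a|}\|P\|_\infty$. Therefore
$$\|g\|_H\le e^{Cm\log(em)}\|g\|_\infty .$$

This space contains a nonzero $g$ with $\|g\|_Z^2\le m^{-d}\|g\|_\infty^2$. This is clear if $\|\cdot\|_Z$ is degenerate on the space. Otherwise take a basis $(e_i)$ orthonormal for $\|\cdot\|_Z$ and a point $z\in Z$ with $\sum_ie_i(z)^2\ge m^d$, and put $g=\sum_ie_i(z)e_i$. In both cases $g(0)=0$, so $\operatorname{osc}g\ge\|g\|_\infty$.

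Fix $\gamma\in(\frac12,d)$ with $\gamma/3\ge d/3-\kappa$. Given $r\ge1$, take $m=\lceil\log^{\gamma/d}(e+r)\rceil$. Since $\gamma<d$, we have $e^{Cm\log(em)}\le C'r$. Rescaling $g$ shows that, for every constant $K$ and every $\varepsilon>0$,
$$n\varepsilon^2\le K\log^\gamma(e+r)\quad\Longrightarrow\quad\omega(n,\varepsilon r)\ge c_K\,\varepsilon. \tag{11}$$

Set $\varepsilon^3=\Delta\Lambda_L^\gamma$. Put $r_1=1$ and $r_\ell=\Lambda_{L+1-\ell}^{1/4}$ for $2\le\ell\le L+1$, and let $n'_\ell=\varepsilon r_\ell/\Delta$. For small $\Delta$ we have $n'_{L+1}\le1/\Delta$. For $1\le\ell\le L$,
$$n'_\ell\varepsilon^2=\Lambda_L^\gamma r_\ell\le C\Lambda_{L+1-\ell}^\gamma\le K\log^\gamma(e+r_{\ell+1}).$$
When $\ell\ge2$, the first inequality uses $\Lambda_L\le\max\{1,\log\Lambda_{L+1-\ell}\}$ and $\gamma>1/4$. The hypothesis of (11) also holds for $n'_0=0$. Lemma 10(a) gives $\mathcal E_L(Z)\ge c\varepsilon$, and Theorem 2 finishes the proof. ∎

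### C.3 Proof of Corollary 5

Write $\Lambda=\log(1/\Delta)$. Since $1/\alpha_L=3+1/S_L$,
$$\alpha_\infty-\alpha_L\asymp e^{-L|\log q|}\quad(q\ne1),\qquad\alpha_\infty-\alpha_L=\frac1{9L+3}\quad(q=1). \tag{12}$$
Take $L_0=\lceil\log\Lambda/|\log q|\rceil$ if $q\ne1$, and $L_0=\lceil\Lambda/\log\Lambda\rceil$ if $q=1$. Theorem 3 gives
$$c\Delta^{\alpha_\infty}\le\mathcal R_\infty\le\mathcal R_{L_0}=o(\Lambda^2)\,\Delta^{\alpha_\infty}.$$
Hence $L:=L^\star(\Lambda^2)$ satisfies $L\le L_0\le\Lambda$. Conversely,
$$c\Lambda^{-5}\Delta^{\alpha_L}\le\mathcal R_L\le\Lambda^4\Delta^{\alpha_\infty},$$
so $\alpha_\infty-\alpha_L\le10\log\Lambda/\Lambda$ for small $\Delta$. With (12), this proves parts 1 and 2.

For part 3, Theorem 4 with $L=\log^*(1/\Delta)$ gives $\mathcal R_L\le C\Delta^{1/3}\le K\mathcal R_\infty$. Conversely, take $L=L^\star(K)$ and $\kappa=1/12$. The lower bound gives $\Lambda_L\le CL^{20}\le C(\log^*(1/\Delta))^{20}$. Since $\log^*(1/\Delta)=L+\log^*\Lambda_L$, the claim follows. ∎

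## D Proof of Theorem 6

*Lower bound.* Rescale the weights so that $\lambda=1$. Let $Sy=\sum_ia_i(\cdot)y_i$ denote the fit to a data vector $y$. It satisfies
$$\langle Sy,\phi\rangle_H=\sum_iw_i\big(y_i-Sy(x_i)\big)\phi(x_i)\quad(\phi\in H),\qquad\|Sy\|_H^2\le\sum_iw_iy_i^2. \tag{13}$$
The first relation is the normal equation. The second follows by comparing the objective at $Sy$ and at $0$.

The Fourier transform of the kernel is proportional to $(\varkappa^2+|\xi|^2)^{-(\nu+d/2)}$ for some $\varkappa>0$. Since $\nu+d/2$ is an integer, convolution with $k$ is inverted by a differential operator $\mathcal L$, a positive multiple of $(\varkappa^2-\nabla^2)^{\nu+d/2}$. For smooth $\phi$ supported in the interior of $D$, we thus have $\phi=\int_Dk(\cdot,x)\mathcal L\phi(x)\,dx$. Therefore
$$\langle u,\phi\rangle_H=\int_Du\,\mathcal L\phi\qquad(u\in H). \tag{14}$$
Let $\phi$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled into the interior of a cube of side $h\le1$. Scaling gives
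$$\|\mathcal L\phi\|_{L^1}\le Ch^{-2\nu},\qquad ch^{-2\nu}\le\|\phi\|_H^2\le Ch^{-2\nu}. \tag{15}$$

We will choose a small constant $\delta$, then a small constant $c_0$, and then take $\Delta$ small. Suppose that $\operatorname{err}_t(\tilde\mu)\le\varepsilon:=c_0\Delta^{\alpha_1}$. Then the variance satisfies $\sum_ia_i(x)^2\le\varepsilon^2$ for all $x$. The bias is at most $\varepsilon$ in sup norm, in every admissible environment.

*Step 1: stale data.* Let $\mathbf 1\in H$ be the constant function. Put
$$n=\big\lceil\varepsilon\|\mathbf 1\|_H/(\delta\Delta)\big\rceil,\qquad\tau_i=\min\{1,(t-i)/n\}.$$
The sequence $f_i=(\varepsilon/\delta)\tau_i\mathbf 1$ is admissible and has $f_t=0$. The bias bound gives $\|S\tau\|_\infty\le\delta$.

*Step 2: recent data.* Partition $D$ into cubes of side $h=1/\lfloor(\delta/\varepsilon)^{1/\nu}\rfloor$. One open cube $Q$ contains at most $nh^d$ of the last $n$ queries. Put $v_i=(1-\tau_i)\mathbf 1\{x_i\in Q\}$. By Cauchy–Schwarz,
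$$\|Sv\|_\infty^2\le\varepsilon^2nh^d\le C_\delta\,\varepsilon^{3+d/\nu}/\Delta=C_\delta\,c_0^{3+d/\nu}\le\delta^2$$
when $c_0$ is small enough.

*Step 3: the cube has little weight.* The data vector $\tau+v$ equals $1$ at every query in $Q$. Its fit $u=S(\tau+v)$ has $\|u\|_\infty\le2\delta$. Let $\phi$ be the bump in $Q$. By (13)–(15),
$$(1-2\delta)\sum_iw_i\phi(x_i)\le\langle u,\phi\rangle_H\le C\delta h^{-2\nu}.$$

*Step 4: the bump is missed.* Let $\hat\phi$ be the fit to the data $(\phi(x_i))_i$. Since $\phi^2\le\phi$, Step 3 and (13) give $\|\hat\phi\|_H^2\le C\delta h^{-2\nu}$ for $\delta\le1/4$. The bias bound for the stationary environment $\phi/\|\phi\|_H$ gives
$$\|\hat\phi-\phi\|_\infty\le\varepsilon\|\phi\|_H\le C\delta .$$
Using (14) and (15) once more,
$$ch^{-2\nu}\le\|\phi\|_H^2=\langle\hat\phi,\phi\rangle_H+\int_D(\phi-\hat\phi)\,\mathcal L\phi\le C(\sqrt\delta+\delta)h^{-2\nu}.$$
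Here $c$ and $C$ do not depend on $\delta$, so a small $\delta$ yields a contradiction.

*Upper bound.* Use the design and ladder of Appendix C.1, with $\varepsilon=\Delta^{\alpha_L}$. Let round $t\ge2\Delta^{-1}\log(1/\Delta)$ lie in sweep $j$. Then $\eta_\ell^{j-1}\le e^{-(j-1)N\Delta}\le\Delta$. For $a<j$ we have $\|F_{j-a}-F_j\|_H\le aN\Delta$. Hence
$$\|\bar F_{\ell,j}-F_j\|_H\le\Delta n_\ell+\eta_\ell^{j-1}\le2\Delta n_\ell\qquad(\ell\le L),$$
and the bound $2\Delta n_\ell$ holds trivially for $\ell=L+1$. So every ratio in Theorem 1 is at most $4$. Also $\|\bar F_{1,j}-f_t\|_H\le3\Delta n_1=3\varepsilon$. Theorem 1 with $\psi=\varphi(x)$, together with (9), gives $\operatorname{err}_t(\mu_1)\le CL\varepsilon$. ∎
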